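\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{condA}{Condition A}
\newtheorem{algo}{Algorithm}

\newcommand{\prob}{\operatorname{P}}
\newcommand{\expec}{\operatorname{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cY}{\mathcal Y}
\newcommand{\OO}{\mathbb O}
\newcommand{\diff}{\mathrm d}

\begin{document}

\title[Approximating the modal ranking]{Approximating the modal ranking in polynomial time for smooth copulas with monotone likelihood ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An expert ranks $n$ objects, a user ranks some of them, and the two rankings come from latent grades linked by a copula. Guillotte, Perron and Segers predict the user's complete ranking by the mode of the posterior predictive distribution, which they search for by simulated annealing. We give a deterministic polynomial-time algorithm that returns, for every incomplete ranking and every prior, a ranking whose predictive probability is at least $n^{-C}$ times that of the mode. The copula family is fixed and has a compact parameter interval. Its densities must be smooth and positive on the closed unit square, and the mixed derivative of the log-density must equal the parameter times a smooth positive function. The exponents depend on the family. The result covers the Farlie--Gumbel--Morgenstern, Frank and Ali--Mikhail--Haq families away from the ends of their parameter ranges, but not the Gaussian family. Smoothness alone is not enough: for every $q\ge3$ there is a fixed copula with a positive density of class $C^q$ for which it is NP-hard to come within a factor $\exp(-n^{1-\eps})$ of the mode, for any $\eps>0$.
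\end{abstract}

\maketitle

\section{Introduction}

A recommender system often has to work from only a few opinions per customer. \citet{GPS18} proposed to supplement these opinions by an expert's ranking of the whole catalogue. In their model, the expert and the user give latent grades $X_i$ and $Y_i$ to objects $i=1,\ldots,n$. Given a parameter $\theta$ with prior $\pi$, the pairs $(X_i,Y_i)$ are independent and identically distributed, with continuous margins and copula density $c_\theta$. One observes the expert's ranking of all $n$ objects and the user's ranking of $m$ of them.

Label the objects by their expert ranks, rank $1$ being the lowest grade. The user's complete ranking is then a random permutation $S$ of $\{1,\ldots,n\}$. The data reduce to a set $\cM^*$ of $m$ labels and the order $s^*$ in which the user puts them. Let $\cC=\cC(s^*,\cM^*)$ be the set of the $n!/m!$ permutations compatible with this order. The posterior predictive distribution is
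\begin{equation}\label{eq:pred}
 p(s)\propto\int\prob_\theta(S=s)\,\pi(\diff\theta),\qquad s\in\cC,
\end{equation}
and the prediction is its mode.

\citet{GPS18} ask how this mode can be found. They propose simulated annealing, without a bound on its error or running time. The difficulty is twofold. There are exponentially many candidates, and the rank likelihood $\prob_\theta(S=s)$ of each is a $2n$-dimensional integral in which all objects interact through the unobserved grades. Work on the rank likelihood has concentrated on inference about $\theta$ and on sampling the latent grades; see \citet{Hoff07}, \citet{KS13} and \citet{HNW14}. We know of no earlier guarantee for the mode. If $\log c_\theta$ is bounded, every compatible ranking is trivially within a factor $e^{-Cn}$ of it. General approximation schemes for dense assignment problems and mean-field models \citep{AFK02,JKR19} control the error relative to the scale of the objective, which here would mean a factor $e^{-\eps n}$.

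The objective of this paper is to replace the exponential factor by a polynomial one. We consider a fixed one-parameter family of smooth positive copula densities with monotone likelihood ratio, on a compact parameter interval; the precise assumption is Condition~A below. Theorem~\ref{thm:main} gives a deterministic polynomial-time algorithm whose output $\hat s$ satisfies
\[
 \log p(\hat s)\ge\max_{s\in\cC}\log p(s)-C\log n
\]
for all $m$, all data and all priors. Theorem~\ref{thm:hard} shows that, without the monotone likelihood ratio, even an error $n^{1-\eps}$ is NP-hard to achieve for some fixed copula with a positive density of any prescribed finite smoothness.

The algorithm rests on three facts. First, the integral over the latent grades can be replaced by a maximum at the cost of a polynomial factor (Section~\ref{S:RL}). Second, if the expert's grades were known, the best ranking could be found by dynamic programming. Third, once a bounded number of checkpoints has been fixed, an error $\delta$ in the optimal expert grades causes an error of order $\delta$ in the solution of the dynamic program (Section~\ref{S:CR}). This stability is the main point. It does not assume that the objective is concave or that its maximizer is unique. It allows the error in the expert's grades to be halved by trying a constant number of corrections, so that $\log_2 n$ rounds take polynomial time (Section~\ref{S:Algo}).

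The result has limits. The exponents are large, so that it settles a question of complexity and does not yet give a practical method. We approximate the modal probability and do not claim to find the exact mode. Finally, the Gaussian family and the two endpoints of the Farlie--Gumbel--Morgenstern (\textsc{fgm}) family have unbounded log-densities and are not covered.

\section{Rank likelihood}\label{S:RL}

Put $N=n+1$ and let $\OO$ be the set of vectors $v$ with $0=v_0<v_1<\cdots<v_n<v_N=1$. The gaps of $v$ are $g_j=v_{j+1}-v_j$, for $j=0,\ldots,n$. We write $\|\cdot\|$ for the maximum norm and use subscripts $u$ and $v$ for partial derivatives. For a function $\ell$ of class $C^2$ on $[0,1]^2$ and a permutation $s$, let
\[
 Z(s)=\expec\exp\Bigl\{\sum_{i=1}^n\ell(U_i,V_{s(i)})\Bigr\},
\]
where $U$ and $V$ are independent and uniformly distributed on $\OO$. If the grades have joint density $e^\ell$, then $\prob(S=s)=Z(s)/n!$. This is Theorem~2.2 of \citet{GPS18}, whose calculation does not require the margins to be uniform.

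Define
\[
 H(v)=\frac1N\sum_{j=0}^n\log(Ng_j),\qquad
 J(u,v,s)=\frac1N\sum_{i=1}^n\ell(u_i,v_{s(i)})+H(u)+H(v),
\]
and $F(s)=\max_{u,v\in\OO}J(u,v,s)$. The maximum exists because $H\le0$ and $H$ tends to $-\infty$ at the boundary of $\OO$. Maximizers have regular gaps.

\begin{lemma}\label{lem:gaps}
Suppose that $|\ell_v|\le L$ and that $\partial J/\partial v_j=0$ for $j_-<j<j_+$. Put $p_j=1/(Ng_j)$. Then
\begin{equation}\label{eq:stat}
 p_j-p_{j-1}=N^{-1}\ell_v(u_{s^{-1}(j)},v_j),\qquad j_-<j<j_+,
\end{equation}
and the ratio of any two gaps between $v_{j_-}$ and $v_{j_+}$ is at most $\exp\{L(v_{j_+}-v_{j_-})\}$. The same holds with the roles of $u$ and $v$ exchanged.
\end{lemma}

All proofs are given in the Appendix. The next lemma replaces the rank likelihood by $F$.

\begin{lemma}\label{lem:laplace}
There is a constant $C$, depending only on a bound for the first and second derivatives of $\ell$, such that for all $n\ge2$ and all $s$,
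\[
 NF(s)-C\le\log Z(s)\le NF(s)+C\log n .
\]
\end{lemma}

With error $o(n)$, variational formulas of this kind belong to the large deviation theory of random permutations; see \citet{BDMW24}. The logarithmic error is obtained by conditioning on a bounded number of coarse statistics, in the spirit of \citet{KLR22}.

\section{Compatible rankings}\label{S:CR}

In this section we assume that, for some constant $\Lambda$,
\begin{equation}\label{eq:class}
 \ell=\lambda k,\qquad 0<\lambda\le\Lambda,\qquad k_{uv}\ge1/\Lambda,
\end{equation}
where $k$ is of class $C^3$ on $[0,1]^2$ and its derivatives of order at most three are bounded by $\Lambda$. The factor $\lambda$ is displayed because the estimates have to be uniform near independence. Let $(\bar u,\bar v,\bar s)$ be any maximizer of $J$ on $\OO\times\OO\times\cC$, and let $\bar J$ be the maximum. By Lemma~\ref{lem:gaps}, all gaps of $\bar u$ and $\bar v$ lie between $1/(CN)$ and $C/N$, with $C$ depending only on $\Lambda$.

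\subsection{Shuffles}

Let $a_1,\ldots,a_m$ be the objects ranked by the user, in the user's order, and let $b_1<\cdots<b_{n-m}$ be the others. A \emph{shuffle} is a compatible ranking that keeps $b_1,\ldots,b_{n-m}$ in this order. It is encoded by the nondecreasing function $r_s$, where $r_s(t)$ is the number of objects $b_r$ that precede $a_t$. Equivalently, it is encoded by its set of \emph{cells}
\[
 \cY(s)=\{(t,r):1\le t\le m,\ 1\le r\le r_s(t)\}.
\]
For two shuffles, $d(s,s')=N^{-2}|\cY(s)\mathbin{\triangle}\cY(s')|$ is their Kendall distance divided by $N^2$.

\begin{lemma}\label{lem:shuffle}
\textup{(i)} The ranking $\bar s$ is a shuffle.

\textup{(ii)} If $f$ is continuously differentiable in its second argument, then for every shuffle $s$,
\[
 \sum_{i=1}^nf(u_i,v_{s(i)})=f_0(u,v)+\sum_{(t,r)\in\cY(s)}\int_{v_{t+r-1}}^{v_{t+r}}\{f_v(u_{a_t},y)-f_v(u_{b_r},y)\}\,\diff y,
\]
where $f_0(u,v)$ does not depend on $s$.

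\textup{(iii)} For any two shuffles, $\sum_i|s(i)-s'(i)|\le2N^2d(s,s')$.
\end{lemma}

Part (i) is the classical rearrangement argument for totally positive kernels \citep{HPS77}, and part (iii) is a case of an inequality of \citet{DG77}. There remain $\binom nm$ shuffles. For fixed grades, the problem is to merge two chains, as in scheduling under precedence constraints \citep{Sidney75}. The order $a_1,\ldots,a_m$ is arbitrary, however, so that maximizing over $u$ couples cells that are far apart.

\subsection{Stability of the optimal shuffle}

We say that $(v,s)$, with $v\in\OO$ and $s$ a shuffle, \emph{passes the checkpoint} $j$ if $v_j=\bar v_j$ and if $s$ and $\bar s$ put the same set of objects in the first $j$ positions.

\begin{theorem}\label{thm:stab}
Assume \eqref{eq:class}. There are constants $K$, $C$ and $n_0$, depending only on $\Lambda$, with the following property. For $n\ge n_0$, every incomplete ranking and every maximizer $(\bar u,\bar v,\bar s)$, there is a set of at most $K$ checkpoints such that every $(v,s)$ passing all of them satisfies
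\begin{equation}\label{eq:growth}
 \bigl\{\lambda\,d(s,\bar s)+\|v-\bar v\|\bigr\}^2\le C\{\bar J-J(\bar u,v,s)\}+CN^{-2}.
\end{equation}
\end{theorem}

The idea is as follows. Suppose that a shuffle far from $\bar s$ were almost optimal at $\bar u$. The ranked objects that it moves cannot have nearly the same expert grades as the unranked objects they pass, because $k_{uv}>0$ would then make the move costly. The move therefore changes the gradient of $J$ with respect to $u$. For moves in a single direction, these changes add up without cancelling. Keeping only the upward or only the downward part of the move, and then adjusting $\bar u$, would give a value larger than $\bar J$.

\section{Algorithms}\label{S:Algo}

\subsection{A fixed copula}

Assume \eqref{eq:class}, and assume that $\ell$ can be evaluated to within $\eps$ in time polynomial in $1/\eps$. By finite differences, so can $\ell_u$. Let $\mathbb G=N^{-3}\mathbb Z\cap[0,1]$. Given $\tilde u\in[0,1]^n$, consider the maximization of
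\begin{equation}\label{eq:dp}
 \tilde J(v,s)=\frac1N\sum_{i=1}^n\ell(\tilde u_i,v_{s(i)})+H(v)
\end{equation}
over shuffles $s$ and vectors $v\in\OO$ with coordinates in $\mathbb G$. This is a longest path problem in an acyclic graph with $O(N^5)$ vertices. The vertex $(t,r,y)$ records that the first $t+r$ positions hold $a_1,\ldots,a_t,b_1,\ldots,b_r$ and that $v_{t+r}=y$. An edge appends one object and carries the corresponding terms of \eqref{eq:dp}, and a final edge carries the last gap. The path can be forced through any prescribed vertices.

The algorithm uses constants $C_0$ and $C_1$ that depend only on $\Lambda$. The first is such that all gaps of $\bar u$ lie in $[1/(C_0N),C_0/N]$, and the second is specified in the proof of Theorem~\ref{thm:fixed}. Let $\Phi$ be a fixed finite set of rational step functions on $[0,1]$ such that every $C_1$-Lipschitz function vanishing at $0$ is uniformly within $1/4$ of a member of $\Phi$.

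\begin{algo}\label{algo}
For every list of at most $K$ vertices and every $q^\circ\in N^{-1}\mathbb Z\cap[0,C_0]$, call $\textsc{Refine}(0,1)$. Return the recorded ranking with the highest score. The procedure $\textsc{Refine}(\tilde u,\delta)$ consists of three steps.
\begin{enumerate}
\item Find $(v,s)$ maximizing \eqref{eq:dp} among the paths through the listed vertices. If there is no such path, abandon the call.
\item For $i=0,\ldots,n$, let $q_i$ be the projection onto $[1/C_0,C_0]$ of
\[
 q^\circ+\frac1N\sum_{1\le i'\le i}\ell_u(\tilde u_{i'},v_{s(i')}).
\]
Put $u_i^\dagger=\sum_{0\le i'<i}1/(Nq_{i'})$ for $i=0,\ldots,N$. Record $s$ with the score $J(u^\dagger/u^\dagger_N,v,s)$.
\item If $\delta\ge2/N$, then for each $\phi\in\Phi$ call $\textsc{Refine}(\tilde u',\delta/2)$, where $\tilde u'_i$ is the projection onto $[0,1]$ of $u_i^\dagger+\delta\phi(i/N)$.
\end{enumerate}
\end{algo}

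\begin{theorem}\label{thm:fixed}
Under the assumptions of this subsection, and for $n$ larger than a constant, Algorithm~\ref{algo} runs in time polynomial in $n$. It returns a ranking $\hat s\in\cC$ whose score $\hat J$ satisfies $\bar J-C/N\le\hat J\le F(\hat s)$, where $C$ depends only on $\Lambda$.
\end{theorem}

\subsection{The mode of the predictive distribution}

We now return to a parametric family.

\begin{condA}
The parameter set $\Theta$ is a compact interval with rational endpoints, and
\[
 \log c_\theta(u,v)=\theta\,k_\theta(u,v),
\]
where $(\theta,u,v)\mapsto k_\theta(u,v)$ is of class $C^3$ and $\partial_u\partial_vk_\theta(u,v)>0$ on $\Theta\times[0,1]^2$. The function $k$ can be evaluated to within $\eps$ in time polynomial in $1/\eps$.
\end{condA}

Thus $c_\theta$ is totally positive of order two for $\theta>0$ and reverse regular for $\theta<0$. A single copula corresponds to $\Theta=\{1\}$ or $\Theta=\{-1\}$. Partition $\Theta$ into $O(n)$ intervals of equal length at most $1/n$. The prior enters only through the masses of these intervals, which need only be supplied up to a factor of two.

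\begin{theorem}\label{thm:main}
For every family satisfying Condition~A, there are a constant $C$ and a deterministic algorithm with the following property. Given $n\ge2$, any incomplete ranking $(s^*,\cM^*)$ and any prior on $\Theta$, the algorithm returns $\hat s\in\cC(s^*,\cM^*)$ such that
\[
 p(\hat s)\ge n^{-C}\max_{s\in\cC(s^*,\cM^*)}p(s).
\]
Its running time is polynomial in $n$ and in the bit length of the prior masses.
\end{theorem}

The theorem remains true if the user's ratings have ties and $\cC$ consists of all rankings consistent with them. Indeed, the proof of Lemma~\ref{lem:shuffle}(i) shows that a maximizer of $J$ orders tied objects as the expert does when $\theta>0$, and in reverse when $\theta<0$. It suffices to break the ties accordingly in each call of Algorithm~\ref{algo}.

\subsection{Copula families}

Suppose that $c_\theta(u,v)$ is smooth and positive on $\Theta\times[0,1]^2$ and that $c_0\equiv1$. Then $\theta^{-1}\log c_\theta$ is smooth, and the sign of its mixed derivative remains to be checked. We refer to \citet{Nelsen06} for the following families.

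For the \textsc{fgm} family, $c_\theta(u,v)=1+\theta(1-2u)(1-2v)$ and $\partial_u\partial_vk_\theta=4/c_\theta^2$. Condition~A holds for $\Theta\subset(-1,1)$. In particular, Theorem~\ref{thm:main} applies to the Beta and Jeffreys priors of \citet{GPS18} after restriction to such an interval.

For the Frank family, $\partial_u\partial_vk_\theta=2c_\theta$. Condition~A holds on arbitrarily large parameter intervals, so that weak dependence is not required.

For the Ali--Mikhail--Haq family, $c_\theta=P/Q^3$, where $Q=1-\theta(1-u)(1-v)$ and $P=(1-\theta)^2+\theta(1-\theta)(u+v)+\theta(1+\theta)uv$. Here $\partial_u\partial_vk_\theta=(1-\theta)^2/P^2+3/Q^2$, and Condition~A holds for $\Theta\subset(-1,1)$.

\section{Copulas without monotone likelihood ratio}\label{S:Hard}

Lemma~\ref{lem:laplace} holds for every smooth positive density, and one might hope that Theorem~\ref{thm:main} does too. In that generality, the trivial factor $e^{-Cn}$ is close to the best possible.

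\begin{theorem}\label{thm:hard}
For every integer $q\ge3$ there is a copula, with a strictly positive density of class $C^q$ on $[0,1]^2$, such that the following holds when the prior is concentrated on it. For every $\eps>0$, unless $\mathrm P=\mathrm{NP}$, no algorithm running in time polynomial in $n$ returns, for every incomplete ranking, a compatible ranking $s$ with $p(s)\ge\exp(-n^{1-\eps})\max_{s'}p(s')$.
\end{theorem}

The copula is explicit and does not depend on the input. A Boolean formula is encoded entirely in the user's incomplete ranking.

\appendix
\section{Proofs}

The letter $C$ denotes positive constants that may change from line to line.

\begin{proof}[Proof of Lemma~\ref{lem:gaps}]
Stationarity reads $\ell_v+1/g_{j-1}-1/g_j=0$, which is \eqref{eq:stat}. Hence
\[
 \log(g_{j-1}/g_j)\le g_{j-1}/g_j-1\le Lg_{j-1},\qquad \log(g_j/g_{j-1})\le Lg_j .
\]
Sum these inequalities over $j$.
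\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:laplace}]
\emph{Lower bound.} Let $(u^0,v^0)$ attain $F(s)$ and put $e_j=N(u^0_{j+1}-u^0_j)$. By Lemma~\ref{lem:gaps}, $1/C\le e_j\le C$. The gaps $(W_0,\ldots,W_n)$ of $U$ are uniform on the simplex. Put $T_i=\sum_{j<i}e_jW_j$. Then
\[
 \expec T_i=u_i^0,\qquad \operatorname{var}T_i\le C/N,\qquad T_N\ge1/C .
\]
The map $W\mapsto(e_jW_j/T_N)_j$ is a bijection of the simplex with Jacobian $T_N^{-N}\prod_je_j$. Define $T_i'$ in the same way from $v^0$ and $V$. After these changes of variables, Jensen's inequality gives
\[
 \log Z(s)\ge NH(u^0)+NH(v^0)-N\expec\log(T_NT_N')+\sum_i\expec\ell(T_i/T_N,T'_{s(i)}/T'_N).
\]
We have $\expec\log T_N\le\log\expec T_N=0$, and likewise for $T_N'$. The function $\ell(x/y,x'/y')$ has bounded second derivatives on the convex set where $0\le x\le y$, $0\le x'\le y'$ and $y,y'\ge1/C$. By Taylor's formula at the mean, each term of the last sum is at least $\ell(u_i^0,v^0_{s(i)})-C/N$.

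\emph{Upper bound.} We have $Z(s)=(n!)^2\int_{\OO\times\OO}\exp\{\sum_i\ell(u_i,v_{s(i)})\}\,\diff u\,\diff v$. Cut each axis into $M$ equal intervals, where $M$ is a constant chosen below. Split the domain into at most $N^{2M}$ pieces according to the number of points in each interval.

Fix a piece and regard the endpoints of the intervals as fixed walls, so that an interval with $\nu$ points has $\nu+1$ gaps. Let $(u^0,v^0)$ maximize, on this piece, $\sum_i\ell(u_i,v_{s(i)})$ plus the sum of the logarithms of all these gaps. Denote its gaps by $g_j^0$. By the proof of Lemma~\ref{lem:gaps}, the gaps in an interval with $\nu$ points are within a factor $C$ of $1/\{M(\nu+1)\}$, with $C$ independent of $M$. Write the gaps of a general point $(u,v)$ of the piece as $g_j^0y_j$. By stationarity and Taylor's formula,
\[
 \sum_i\ell(u_i,v_{s(i)})\le\sum_i\ell(u^0_i,v^0_{s(i)})-\sum_j(y_j-1)+C\sum_i\{(u_i-u_i^0)^2+(v_i-v_i^0)^2\}.
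\]

The integral of the exponential of the last two sums factorizes over the $2M$ intervals. In an interval with $\nu\ge1$ points, use $y_0,\ldots,y_{\nu-1}$ as coordinates and bound $e^{-y_\nu}$ by $1$. The displacement of the $i$th point is $\xi_i=\sum_{j<i}g_j^0(y_j-1)$, and $|\xi_i|\le1/M$ on the domain. The factor is therefore at most
\[
 e^{\nu+1}\Bigl(\prod_{j<\nu}g_j^0\Bigr)\expec\exp\Bigl\{C\sum_{i=1}^\nu\min(\xi_i^2,M^{-2})\Bigr\},
\]
where the $y_j$ are now independent standard exponential variables. By Bernstein's inequality,
\[
 \prob(|\xi_i|>x)\le2\exp(-\nu M^2x^2/C),\qquad 0\le x\le1/M .
\]
By convexity, the expectation is at most $\max_i\expec\exp\{C\nu\min(\xi_i^2,M^{-2})\}$, which is at most $3$ when $M$ is large enough. Fix such an $M$. Since $1/g_\nu^0\le Cn$, each factor is at most $Cn\,e^\nu\prod_{j\le\nu}g_j^0$. This bound also holds for $\nu=0$.

Removing the walls merges gaps and can only increase their product. The integral over the piece is thus at most $(Cn)^{2M}e^{2n}N^{-2N}e^{NF(s)}$. Sum over the pieces and use $n!\,e^nN^{-N}\le C$.
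\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shuffle}]
If two unranked objects are not in the expert's order, exchanging them preserves compatibility and increases $J$, because $\ell_{uv}>0$. This proves (i).

The sets $\cY(s)$ are Young diagrams, and a diagram can be built from any smaller one by adding one cell at a time. Adding $(t,r)$ moves $a_t$ from position $t+r-1$ to $t+r$ and moves $b_r$ the other way. This proves (ii). Passing from $\cY(s)$ to $\cY(s')$ through their intersection takes $N^2d(s,s')$ such transpositions, which proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Write $z=k_v$, $\alpha_t=\bar u_{a_t}$ and $\beta_r=\bar u_{b_r}$. Let $\eta>0$ be a small constant, to be fixed in terms of $\Lambda$, and let $n\ge1/\eta$. Until $\eta$ is fixed, all constants, including those in $O(\cdot)$, depend only on $\Lambda$ and not on $\eta$.

Choose checkpoints, including $0$ and $n$, so that any two consecutive ones, $j_-<j_+$, have two properties. First,
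\[
 h:=(j_+-j_-)/N\le\eta .
\]
Second, the values $\beta_r$ of the unranked objects that $\bar s$ places in the \emph{window} $(j_-,j_+]$ are all within $\eta$ of some $u^\circ\in[0,1]$. Since $\beta_r$ is increasing, $C/\eta$ checkpoints suffice.

For pairs $(v,s)$ that pass all checkpoints, both $\bar J-J(\bar u,v,s)$ and $d(s,\bar s)$ are sums over windows. It is therefore enough to prove \eqref{eq:growth} for pairs that pass the checkpoints and agree with $(\bar v,\bar s)$ outside one fixed window. Call such $v$ and $s$ \emph{admissible}. We abbreviate $J(\bar u,v,s)$ to $J(v,s)$, mark quantities attached to $(\bar v,\bar s)$ by a bar, and put $v^\circ=\bar v_{j_-}$ and $p^\circ=\bar p_{j_-}$.

\smallskip
\emph{Step 1: the best grades for a given shuffle.}
Let $s$ be admissible and put $A=d(s,\bar s)$, so that $A\le h^2$. Let $v=v[s]$ maximize $J(\cdot,s)$ among admissible vectors. The gaps of $v$ and of $\bar v$ in the window have the same sum, which is at most $Ch$. By Lemma~\ref{lem:gaps},
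\begin{equation}\label{eq:flat}
 p_j,\ \bar p_j=p^\circ+O(h),\qquad v_j,\ \bar v_j=v^\circ+O(h),\qquad j_-\le j<j_+ .
\end{equation}

Let $v'$ be admissible, with gaps $g_j'=g_jy_j$. By stationarity and Taylor's formula,
\[
 J(v',s)-J(v,s)\le-\frac1N\sum_j(y_j-1-\log y_j)+Ch\|v'-v\|^2 .
\]
Now $1/N\ge g_j/C$, and by Pinsker's inequality
\[
 \sum_jg_j(y_j-1-\log y_j)=\sum_jg_j\log(g_j/g_j')\ge\|v'-v\|^2/(Ch).
\]
Hence, for small $\eta$,
\begin{equation}\label{eq:conc}
 J(v',s)\le J(v[s],s)-\|v'-v[s]\|^2 .
\end{equation}

We next compare $v$ with $\bar v$. Let $\cR^+=\cY(s)\setminus\cY(\bar s)$ and $\cR^-=\cY(\bar s)\setminus\cY(s)$. Call the set of cells with $t+r-1=j$ the $j$th \emph{diagonal}. For such a cell, the first $j$ positions of $s$ contain $b_r$ but not $a_t$ if $(t,r)\in\cY(s)$, and they contain $a_t$ but not $b_r$ otherwise. Let $n_j$ be the number of cells of $\cR^+\cup\cR^-$ on the $j$th diagonal. Then $n_j$ is the absolute difference between the numbers of unranked objects that $s$ and $\bar s$ put in the first $j$ positions, and these $n_j$ cells all lie in $\cR^+$ or all lie in $\cR^-$. Also $\sum_jn_j=N^2A$.

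Let $x_i=\bar u_{s^{-1}(i)}$ and $\bar x_i=\bar u_{\bar s^{-1}(i)}$, and put
\begin{equation}\label{eq:D}
 D_j(y)=\sum_{i\le j}\{z(x_i,y)-z(\bar x_i,y)\}
 =\mp\sum_{\substack{(t,r)\in\cR^\pm\\ t+r-1=j}}\{z(\alpha_t,y)-z(\beta_r,y)\}.
\end{equation}
Both $|D_j|$ and $|D_j'|$ are at most $Cn_j$. Summation by parts gives
\[
 \sum_{i\le j}\{z(x_i,\bar v_i)-z(\bar x_i,\bar v_i)\}
 =D_j(\bar v_j)-\sum_{i<j}\{D_i(\bar v_{i+1})-D_i(\bar v_i)\}=D_j(\bar v_j)+O(NA).
\]
Sum \eqref{eq:stat} for $v$ and for $\bar v$ and subtract. With $\kappa=p_{j_-}-\bar p_{j_-}$, we obtain for $j_-\le j<j_+$
\begin{equation}\label{eq:pdiff}
 p_j-\bar p_j=\kappa+\frac\lambda ND_j(\bar v_j)+O(\lambda A+\lambda h\|v-\bar v\|),
 \qquad g_j-\bar g_j=-\frac{p_j-\bar p_j}{Np_j\bar p_j}.
\end{equation}
Since $\sum_j(g_j-\bar g_j)=0$,
\begin{equation}\label{eq:kappa}
 h|\kappa|\le\frac{C\lambda}{N^2}\Bigl|\sum_j\frac{D_j(\bar v_j)}{p_j\bar p_j}\Bigr|+Ch(\lambda A+\lambda h\|v-\bar v\|).
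\end{equation}
It follows that $\|v-\bar v\|\le\sum_j|g_j-\bar g_j|\le C\lambda A+Ch^2\|v-\bar v\|$. For small $\eta$, therefore,
\begin{equation}\label{eq:vdiff}
 \|v[s]-\bar v\|\le\sum_j|g_j-\bar g_j|\le C\lambda A .
\end{equation}

\smallskip
\emph{Step 2: a perturbed problem.}
Fix $\tau\ge1/N$. From now on, let $s$ maximize $J(v[s],s)+\lambda\tau d(s,\bar s)$ among admissible shuffles, and keep the notation of Step~1. Steps 2 to 5 prove that
\begin{equation}\label{eq:claim}
 \lambda A\le C\tau .
\end{equation}
We may assume that $\tau\le\lambda A$, so that $\tau\le Ch$.

By Lemma~\ref{lem:shuffle}(ii), adding the cell $(t,r)$ to a shuffle changes $J(v,\cdot)$ by $\lambda N^{-2}w(t,r)$, where, with $j=t+r-1$,
\begin{equation}\label{eq:w}
 w(t,r)=N\int_{v_j}^{v_{j+1}}\{z(\alpha_t,y)-z(\beta_r,y)\}\,\diff y
 =\frac{z(\alpha_t,v_j)-z(\beta_r,v_j)}{p_j}+O(N^{-1}).
\end{equation}
Define $\bar w$ in the same way from $\bar v$.

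An \emph{excursion} is a maximal run $E=\{j_1,\ldots,j_2\}$ of indices with $n_j>0$. The signed difference underlying $n_j$ changes by at most one at each step. So the cells counted by $n_j$, $j\in E$, form a subset $\cR_E$ of $\cR^+$ or of $\cR^-$, and we call $E$ positive or negative accordingly. The rankings $s$ and $\bar s$ put the same set of objects in the \emph{block} of positions $j_1,\ldots,j_2+1$. We may thus replace $\bar s$ by $s$ on this block, or $s$ by $\bar s$. For a positive excursion, the optimality of $\bar s$ and of $s$ gives
\[
 \sum_{\cR_E}\bar w\le0,\qquad \sum_{\cR_E}w\ge-\tau|\cR_E| .
\]
For a negative excursion the same holds for $-\bar w$ and $-w$. By \eqref{eq:flat}, both $w$ and $\bar w$ equal $\{z(\alpha_t,v^\circ)-z(\beta_r,v^\circ)\}/p^\circ+O(h)$. Hence, for every excursion,
\begin{equation}\label{eq:balance}
 \Bigl|\sum_{(t,r)\in\cR_E}\{z(\alpha_t,v^\circ)-z(\beta_r,v^\circ)\}\Bigr|\le Ch|\cR_E| .
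\end{equation}

By \eqref{eq:flat}, \eqref{eq:D} and \eqref{eq:balance}, $|\sum_{j\in E}D_j(\bar v_j)/(p_j\bar p_j)|\le Ch|\cR_E|$. Then \eqref{eq:kappa} and \eqref{eq:vdiff} give $|\kappa|\le C\lambda A$, and \eqref{eq:pdiff} yields
\begin{equation}\label{eq:fine}
 |p_j-\bar p_j|\le C(A+n_j/N),\qquad
 \Bigl|\sum_{j\in I}(g_j-\bar g_j)\Bigr|\le C\lambda hA .
\end{equation}
The second bound holds for every index set $I$ that contains each excursion entirely or not at all.

\smallskip
\emph{Step 3: the objects that move are spread out.}
Put
\[
 Q^\pm=N^{-2}\sum_{(t,r)\in\cR^\pm}(\alpha_t-u^\circ)^2 .
\]
We show that, for small $\eta$,
\begin{equation}\label{eq:spread}
 A\le C(Q^++Q^-+\tau).
\end{equation}

Let $T=\{t:r_s(t)>r_{\bar s}(t)\}$, so that $|T|\le hN$. The functions
\[
 r_{\bar s}+1_T=\max\{r_{\bar s},\min(r_s,r_{\bar s}+1)\},\qquad
 r_s-1_T=\min\{r_s,\max(r_{\bar s},r_s-1)\}
\]
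are nondecreasing and define admissible shuffles. Comparing the first with $\bar s$ and the second with $s$, we get
\begin{equation}\label{eq:unit}
 \sum_{t\in T}\{w(t,r_s(t))-\bar w(t,r_{\bar s}(t)+1)\}\ge-\tau|T| .
\end{equation}

Fix $t\in T$ and put $\rho_t=r_s(t)-r_{\bar s}(t)$. The two cells in \eqref{eq:unit} lie on the diagonals $j=t+r_s(t)-1$ and $j'=j-\rho_t+1$. Since $r_s$ and $r_{\bar s}$ are nondecreasing, every cell of $\cR^+$ on the $j$th diagonal has the form $(t+i,r_s(t)-i)$ with $0\le i<\rho_t$. Hence $n_j\le\rho_t$. By \eqref{eq:stat}, \eqref{eq:vdiff} and \eqref{eq:fine},
\[
 |p_j-\bar p_{j'}|+|v_j-\bar v_{j'}|\le C(A+\rho_t/N).
\]
Let $\beta=\beta_{r_{\bar s}(t)+1}$. The gaps of $\bar u$ are at least $1/(CN)$ and $z_u\ge1/\Lambda$, so that
\[
 z(\beta_{r_s(t)},v_j)\ge z(\beta,v_j)+(\rho_t-1)/(CN).
\]
For $p\ge1/C$, the function $(y,p)\mapsto\{z(\alpha_t,y)-z(\beta,y)\}/p$ has Lipschitz constant at most $C|\alpha_t-\beta|\le C(|\alpha_t-u^\circ|+\eta)$. By \eqref{eq:w}, the term of \eqref{eq:unit} indexed by $t$ is therefore at most
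\[
 -\frac{\rho_t}{CN}+C(|\alpha_t-u^\circ|+\eta)\frac{\rho_t}N+CA+\frac CN .
\]
Sum over $T$, divide by $N$, and use $\sum_{t\in T}\rho_t=|\cR^+|$ and $\tau\ge1/N$. This gives
\[
 N^{-2}|\cR^+|\le CN^{-2}\sum_{(t,r)\in\cR^+}|\alpha_t-u^\circ|+C\eta A+C\tau .
\]
On the set $\{t:r_s(t)<r_{\bar s}(t)\}$, inequality \eqref{eq:unit} holds with the roles of $(s,w)$ and $(\bar s,\bar w)$ exchanged. So the same bound holds for $\cR^-$. Add the two bounds and use $C|x|\le1/4+C^2x^2$. For small $\eta$, this proves \eqref{eq:spread}.

\smallskip
\emph{Step 4: separating the two directions.}
Let $s^+$ and $s^-$ be the shuffles encoded by $\max(r_s,r_{\bar s})$ and $\min(r_s,r_{\bar s})$. Passing to the maximum and minimum is the usual device of lattice programming \citep{Topkis78}, but here the grades have to be split as well. Let $I^+$ be the union of the positive excursions and let $I^-$ be its complement in $\{0,\ldots,n\}$. Put
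\[
 \delta_i^\pm=\sum_{j<i,\ j\in I^\pm}(g_j-\bar g_j),\qquad v^\pm=\bar v+\delta^\pm .
\]
The gaps of $v^\pm$ are $g_j$ on $I^\pm$ and $\bar g_j$ elsewhere. We have $v_N^\pm=1\pm\sigma$, where $|\sigma|\le C\lambda hA$ by \eqref{eq:fine}. Moreover $\|\delta^\pm\|\le C\lambda A$ by \eqref{eq:vdiff}. Extend $k(u,\cdot)$ to $[0,2]$ by its second-order Taylor polynomial at $1$, so that $J(v^\pm,s^\pm)$ is defined by the usual formula. We claim that
\begin{equation}\label{eq:split}
 J(v^+,s^+)+J(v^-,s^-)=J(v,s)+\bar J+O(h\lambda^2A^2).
\end{equation}

The terms involving $H$ cancel exactly. On the block of a positive excursion, $s^+=s$ and $s^-=\bar s$. On this block $\delta^-$ equals a constant $e$, with $|e|\le C\lambda hA$ by \eqref{eq:fine}, and $v=v^++e$ and $v^-=\bar v+e$. The objects $i$ in the block therefore contribute
\[
 \frac\lambda N\sum_i\int_0^e\bigl\{z(\bar u_i,v^+_{s(i)}+y)-z(\bar u_i,\bar v_{\bar s(i)}+y)\bigr\}\,\diff y
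\]
to $J(v,s)+\bar J-J(v^+,s^+)-J(v^-,s^-)$. The same holds, with $+$ and $-$ exchanged, for the block of a negative excursion and for each position outside all blocks. By Lemma~\ref{lem:shuffle}(iii), the total is at most
\[
 \frac{C\lambda}N\,\lambda hA\sum_{i=1}^n\bigl\{\lambda A+|s(i)-\bar s(i)|/N\bigr\}\le Ch\lambda^2A^2
\]
in absolute value. This proves \eqref{eq:split}.

Now put $\hat v^\pm=v^\pm/(1\pm\sigma)$, which belongs to $\OO$. By Taylor's formula,
\[
 J(\hat v^\pm,s^\pm)=J(v^\pm,s^\pm)\mp\sigma\Bigl\{1+\frac\lambda N\sum_iv^\pm_{s^\pm(i)}\,z(\bar u_i,v^\pm_{s^\pm(i)})\Bigr\}+O(\sigma^2).
\]
The two expressions in braces differ by $O(\lambda A)$, again by Lemma~\ref{lem:shuffle}(iii). So \eqref{eq:split} also holds with $\hat v^\pm$ in place of $v^\pm$. Put $L^\pm=\bar J-J(\hat v^\pm,s^\pm)$, and note that $L^\pm\ge0$. Since $J(v,s)+\lambda\tau A\ge\bar J$, we conclude that
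\begin{equation}\label{eq:loss}
 L^++L^-\le\lambda\tau A+C\eta\lambda^2A^2 .
\end{equation}

\smallskip
\emph{Step 5: moving the expert's grades.}
Choose $\gamma_0$ and $\gamma_1$ so that
\[
 G(u)=(u-u^\circ)^2-\gamma_0-\gamma_1z(u,v^\circ)
\]
vanishes at $0$ and $1$. They are bounded by $C$, because $z(1,v^\circ)-z(0,v^\circ)\ge1/\Lambda$. The function $\chi=G/k_{uv}(\cdot,v^\circ)$ is $C$-Lipschitz and vanishes at $0$ and $1$. So for $|e|\le1/C$, the vector $u^e$ with coordinates $\bar u_i+e\chi(\bar u_i)$ belongs to $\OO$.

Uniformly in $(v',s')$,
\[
 J(u^e,v',s')=J(\bar u,v',s')+e\,\Delta(v',s')+O(e^2),
\]
where the derivative $\Delta$ vanishes at $(\bar v,\bar s)$. Thus
\[
 \Delta(v',s')=\frac\lambda N\sum_i\chi(\bar u_i)\{k_u(\bar u_i,v'_{s'(i)})-k_u(\bar u_i,\bar v_{\bar s(i)})\}.
\]
Since $\bar J$ is the global maximum, $J(u^e,\hat v^\pm,s^\pm)\le\bar J$. Taking $e$ to be a small constant multiple of $\Delta(\hat v^\pm,s^\pm)$ gives
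\begin{equation}\label{eq:resp}
 \Delta(\hat v^\pm,s^\pm)^2\le CL^\pm .
\end{equation}

The difference $\hat v^\pm-\bar v$ is $O(\lambda A)$ in the window and $O(\lambda hA)$ outside it. Hence $\Delta(\hat v^\pm,s^\pm)=\Delta(\bar v,s^\pm)+O(\lambda hA)$. Apply Lemma~\ref{lem:shuffle}(ii) to $f=\chi k_u$, and then use \eqref{eq:flat}, \eqref{eq:balance} and $|\beta_r-u^\circ|\le\eta$:
\[
 \pm\Delta(\bar v,s^\pm)=\frac\lambda{N^2p^\circ}\sum_{(t,r)\in\cR^\pm}\{G(\alpha_t)-G(\beta_r)+O(h)\}
 =\frac{\lambda Q^\pm}{p^\circ}+O(\lambda\eta A).
\]
Together with \eqref{eq:loss} and \eqref{eq:resp}, this yields $\lambda Q^\pm\le C\eta^{1/2}\lambda A+C(\tau\lambda A)^{1/2}$. By \eqref{eq:spread},
\[
 \lambda A\le C\eta^{1/2}\lambda A+C(\tau\lambda A)^{1/2}+C\tau .
\]
Now fix $\eta$ so small that $C\eta^{1/2}\le1/2$ and that the earlier requirements are met. Then \eqref{eq:claim} follows.

\smallskip
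\emph{Step 6: conclusion.}
Let $(v',s')$ be admissible. By the choice of $s$ and by \eqref{eq:claim},
\[
 J(v[s'],s')+\lambda\tau d(s',\bar s)\le\bar J+\lambda\tau A\le\bar J+C_2\tau^2
\]
for all $\tau\ge1/N$ and some constant $C_2$. Take $\tau=\lambda d(s',\bar s)/(2C_2)$ if this is at least $1/N$; otherwise $\lambda d(s',\bar s)\le2C_2/N$. In both cases,
\[
 \{\lambda d(s',\bar s)\}^2\le C\{\bar J-J(v[s'],s')\}+CN^{-2}.
\]
Combining this with \eqref{eq:conc} and \eqref{eq:vdiff} gives \eqref{eq:growth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
There are $N^{O(K)}$ initial calls, and each generates a tree of depth at most $\log_2N$ and constant degree $|\Phi|$. The running time is therefore polynomial. All real quantities are computed to accuracy $N^{-6}$, which is absorbed by the error terms below. Every recorded score is a value of $J$ on $\OO\times\OO\times\cC$, so that $\hat J\le F(\hat s)$.

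Put $\bar q_i=1/\{N(\bar u_{i+1}-\bar u_i)\}$. Consider an initial call in which $|q^\circ-\bar q_0|\le1/N$ and the listed vertices are the checkpoints of Theorem~\ref{thm:stab}, with $\bar v_j$ rounded to $\mathbb G$. Say that a call $\textsc{Refine}(\tilde u,\delta)$ in its tree is \emph{good} if $\|\tilde u-\bar u\|\le\delta$. The root is good, and $\delta\ge1/N$ throughout.

Let $(v,s)$ be computed in a good call. Rounding $\bar v$ to $\mathbb G$ gives a competitor in step~(1) and changes $\tilde J$ by $O(N^{-2})$. Let $v'$ be the image of $v$ under the piecewise linear bijection of $[0,1]$ that sends the rounded checkpoint values to the exact ones. Its slopes are $1+O(N^{-2})$. So $(v',s)$ passes the checkpoints, and
\[
 \tilde J(v',s)\ge\tilde J(\bar v,\bar s)-CN^{-2}.
\]
Put $\Gamma=\lambda d(s,\bar s)+\|v'-\bar v\|$. By Lemma~\ref{lem:shuffle}(iii),
\begin{equation}\label{eq:w1}
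 \frac\lambda N\sum_i|v'_{s(i)}-\bar v_{\bar s(i)}|\le C\Gamma .
\end{equation}
Since $|\ell_{uv}|\le C\lambda$, replacing $\tilde u$ by $\bar u$ changes $\tilde J(v',s)-\tilde J(\bar v,\bar s)$ by at most $C\delta\Gamma$. Hence
\[
 \bar J-J(\bar u,v',s)\le C\delta\Gamma+CN^{-2}.
\]
Theorem~\ref{thm:stab} now gives $\Gamma^2\le C\delta\Gamma+CN^{-2}$, so that
\begin{equation}\label{eq:good}
 \Gamma\le C\delta,\qquad J(\bar u,v,s)\ge\bar J-C\delta^2 .
\end{equation}

By Lemma~\ref{lem:gaps}, $\bar q_i=\bar q_0+N^{-1}\sum_{i'\le i}\ell_u(\bar u_{i'},\bar v_{\bar s(i')})$. By \eqref{eq:w1} and \eqref{eq:good}, $|q_i-\bar q_i|\le C\delta$ for all $i$. So the increments of $\bar u-u^\dagger$ are at most $C_1\delta/N$ in absolute value. This defines $C_1$, which does not depend on $\Phi$. By the choice of $\Phi$, some $\phi\in\Phi$ satisfies $|\bar u_i-u_i^\dagger-\delta\phi(i/N)|\le\delta/4$ for all $i$. Thus every good call with $\delta\ge2/N$ has a good child.

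By induction there is a good call with $\delta<2/N$. In that call, the gaps of $u^\dagger/u_N^\dagger$ are within a factor $1+O(1/N)$ of those of $\bar u$. By \eqref{eq:good}, its score is at least $\bar J-C/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For bounded $n$, any compatible ranking will do. Otherwise, pick the midpoint $\theta_I$ of each interval $I$ of the partition of $\Theta$. Since $|\log c_\theta-\log c_{\theta_I}|\le C/n$ for $\theta\in I$, the ratio $\prob_\theta(S=s)/\prob_{\theta_I}(S=s)$ lies in $[1/C,C]$ for all $s$.

If $\theta_I>0$, then \eqref{eq:class} holds with $\lambda=\theta_I$ and with $\Lambda$ depending only on the family. If $\theta_I<0$, it holds after replacing $v$ by $1-v$ and reversing the user's ranking. In both cases, Algorithm~\ref{algo} gives a ranking $\hat s_I\in\cC$ and a score $\hat J_I$. If $\theta_I=0$, take any $\hat s_I\in\cC$ and $\hat J_I=0$. By Lemma~\ref{lem:laplace} and Theorem~\ref{thm:fixed}, for all $\theta\in I$ and $s\in\cC$,
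\[
 n!\,\prob_\theta(S=\hat s_I)\ge C^{-1}e^{N\hat J_I},\qquad n!\,\prob_\theta(S=s)\le n^Ce^{N\hat J_I}.
\]

Return $\hat s=\hat s_I$ for an interval that maximizes $\pi(I)e^{N\hat J_I}$ up to a constant factor. If $R$ denotes this maximum, the integral in \eqref{eq:pred} is at least $R/(C\,n!)$ at $\hat s$. It is at most $n^CR/n!$ at every $s\in\cC$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We construct a function $\ell$ of class $C^q$ and take the copula of the density proportional to $e^\ell$. This copula has a positive density of class $C^q$. Since ranks are invariant under increasing transformations, $p(s)\propto Z(s)$. The reduction is from \textsc{3-sat}.

\emph{The copula.} Fix a smooth function $\psi:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$ and equals $1$ on $[1/3,2/3]$. For $\nu=2,4,8,\ldots$, put $\omega=\omega_\nu=2^{-8}\nu^{-4}$.

On the $v$-axis, call $((a-1)\omega,a\omega]$ the $a$th \emph{slot}, for $a=1,\ldots,4\nu$. For Boolean variables $x_1,\ldots,x_\nu$, assign slot $4i-2$ to the literal $x_i$ and slot $4i-1$ to its negation.

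Introduce \emph{types} $P_i$ and $Q_i$ for each $i$, and one type for each of the $8\nu^3$ triples of literals. Type $P_i$ \emph{matches} slot $4i-1$, type $Q_i$ matches slot $4i-2$, and a triple matches the slots of its literals. On the $u$-axis, give the types $T$ nonoverlapping intervals $[u_T,u_T+3\omega]$ inside $[1/(4\nu),1/(2\nu)]$. Put
\[
 f_\nu(u,v)=\sum_{T\text{ matches }a}\psi\Bigl(\frac{u-u_T}{3\omega}\Bigr)\psi\Bigl(\frac v\omega-a+1\Bigr),
 \qquad \ell=\sum_\nu e_\nu f_\nu,\qquad e_\nu=\kappa\,\omega_\nu^{q+3},
\]
where $\kappa>0$ is a small constant. The derivatives of $f_\nu$ of order $j\le q$ are $O(\omega_\nu^{-j})$. So $\ell$ is of class $C^q$, with norm $O(\kappa)$, and it vanishes outside $[0,1/4]^2$.

\emph{The incomplete ranking.} Take a formula with $\nu$ variables and $\mu\le8\nu^3$ distinct clauses. By adding variables, we may assume that $\nu$ is a large power of two. Let $B$ be an integer with $B\min(\eps,1)>4q+19$, and put $N=3\cdot2^{11}\nu^B$ and $M=\nu^{B-7}$. Identify object $i$ with the point $i/N$ of the $u$-axis and position $j$ with the point $j/N$ of the $v$-axis. Each slot has $N\omega=24\nu^{B-4}$ positions, and its middle third has at least $\mu M$.

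From the middle third of the corresponding intervals, select $N\omega$ objects of each type $P_i$ and $Q_i$, and $M$ objects for each clause of the formula. Call the remaining objects with label at most $N/4$ \emph{idle}, and those with a larger label \emph{neutral}. Choose $N/4$ neutral objects as a \emph{buffer}. The user ranks the groups
\[
 P_1,\ Q_1,\ \ldots,\ P_\nu,\ Q_\nu,\ \text{buffer},\ \text{idle objects}
\]
in this order, from lowest to highest, with any fixed order inside each group. The clause objects and the other neutral objects are unranked.

\emph{The likelihood.} For $s\in\cC$, let $G(s)=\sum_if_\nu(i/N,s(i)/N)$. Idle objects have positions above $N/4$. So at every point $(i/N,s(i)/N)$, the function $\ell$ equals $e_\nu f_\nu$ and its gradient is $O(e_\nu/\omega)$.

Let $\iota=(i/N)_i\in\OO$. Then $H(\iota)=0$, and $H(u)\le-2\|u-\iota\|^2$ by Pinsker's inequality. The second derivatives of $\ell$ are $O(\kappa)$. Taylor's formula at $(\iota,\iota)$ thus gives, for small $\kappa$,
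\begin{equation}\label{eq:lin}
 e_\nu G(s)\le NF(s)\le e_\nu G(s)+CNe_\nu^2/\omega^2\le e_\nu\{G(s)+M/2\}.
\end{equation}
The last step uses $M=N\omega/(24\nu^3)$.

\emph{The reduction.} Let $\Sigma$ be the sum of $\psi(v/\omega-a+1)$ over the positions $v$ of slot $a$; it does not depend on $a$. Given $s\in\cC$, declare $x_i$ true if slot $4i-2$ contains no object of the group $Q_i$, and false otherwise. In the second case, slot $4i-1$ contains no object of $P_i$, because $P_i$ precedes $Q_i$. So in the slots of true literals only clause objects contribute to $G(s)$, and only if their clause is satisfied. Each slot of a false literal contributes at most $\Sigma$. Hence
\[
 G(s)\le\nu\Sigma+M\cdot\#\{\text{clauses satisfied by the assignment of }s\}.
\]

Conversely, take a satisfying assignment. If $x_i$ is true, put $P_i$ and $Q_i$ in slots $4i-1$ and $4i$. If it is false, put them in slots $4i-3$ and $4i-2$. Put the objects of each clause in the middle third of the slot of one of its true literals. Fill the other positions of the $4\nu$ slots with unranked neutral objects, and place all remaining objects afterwards in a compatible order. This ranking has $G=\nu\Sigma+\mu M$.

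Suppose that the formula is satisfiable but that the assignment of $s$ does not satisfy it. By \eqref{eq:lin} and Lemma~\ref{lem:laplace},
\[
 p(s)\le n^C\exp(-e_\nu M/2)\max_{s'}p(s').
\]
Here $e_\nu M$ has order $\nu^{B-4q-19}$ and $n$ has order $\nu^B$. For large $\nu$, the right-hand side is less than $\exp(-n^{1-\eps})\max_{s'}p(s')$. An algorithm as in the statement would therefore find a satisfying assignment, whenever one exists, in time polynomial in $\nu$.
\end{proof}

\end{document}
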